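\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\zn{\mathbb{Z}_+}
\def\W{\mathcal{W}}
\def\X{\mathcal{X}}
\def\P{\mathcal{P}}
\def\w{\mathbf{w}}
\def\q{\mathbf{q}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\bb{\mathbf{b}}
\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bo{\mathbf{o}}
\def\wb{\bar{\w}}
\def\qb{\bar{\q}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A One-Martingale Proof of the Anytime Guarantee for\\ Minimax Excess Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax excess risk optimization (MERO) asks for a model whose excess risk is small on each of $m$ distributions. The main theorem of \citet{MERO} states that an anytime stochastic algorithm solves this problem at an $\widetilde{O}(\sqrt{(\log m)/t})$ rate, in expectation and with high probability. The algorithm uses biased gradients, and the original proof controls the bias by establishing concentration bounds for $m$ auxiliary models at every round. In this paper, we give a short proof that needs none of these bounds. Because excess risks are nonnegative, the total bias can be charged to the regrets of the auxiliary learners at the final round. It then follows that the optimization error is at most a constant plus \emph{one scalar martingale}. Taking expectations gives the first half of the theorem, and the Hoeffding--Azuma inequality gives the second. The algorithm, step sizes and assumptions are unchanged, and the constants improve.
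\end{abstract}

\section{Introduction}
A model that serves several populations should be judged on all of them. Group distributionally robust optimization (GDRO) does so through the largest risk over distributions $\P_1,\ldots,\P_m$ \citep{Sagawa}. Since this criterion can be dictated by the noisiest distribution, \citet{MRO} measure each risk against its own minimum. The resulting problem, known as minimax excess risk optimization (MERO), has the saddle-point form
\begin{equation}\label{eqn:mero}
\min_{\w\in\W}\max_{\q\in\Delta_m}\ \left\{\phi(\w,\q)=\sum_{i=1}^m q_i\big[R_i(\w)-R_i^*\big]\right\}.
\end{equation}
Here $R_i(\w)=\E_{\z\sim\P_i}[\ell(\w;\z)]$ is the risk under a loss $\ell$, $R_i^*=\min_{\w\in\W}R_i(\w)$, and $\Delta_m$ is the probability simplex in $\R^m$.

The numbers $R_i^*$ are unknown. \citet{MERO} learn them on the fly: $m$ auxiliary instances of stochastic mirror descent (SMD) minimize the individual risks, and their running averages stand in for the true minimizers while two further instances update $\w$ and $\q$. The main result of that paper, its Theorem~2, bounds the optimization error at every round $t$ by $O([\log^2t+\log^{1/2}m\log^{3/2}t]/\sqrt{t})$.

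The original proof has several layers. It first derives a convergence theorem for the auxiliary models that holds uniformly over distributions and rounds. It then merges the updates of $\w$ and $\q$ in a product geometry, and splits the error into regret, noise and bias. The noise is handled by ghost iterates and a concentration inequality. The bias is handled twice, once by the auxiliary theorem for the high-probability claim, and once by a maximal inequality for sub-Gaussian variables for the claim in expectation.

We show that the bias needs no probabilistic analysis of its own, for two reasons.
\begin{enumerate}
\item Excess risks are nonnegative. Hence the bias hurts only through the comparator $\q$, and the cumulative excess risk of an auxiliary learner can only grow with time. The bias of \emph{all} rounds is therefore paid for by the $m$ auxiliary regrets at the \emph{single} round $t$.
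\item This payment is linear in $\q$. Its fluctuations can thus be added to the gradient noise of $\q$, where they are absorbed by the ghost iterates that the proof uses anyway.
\end{enumerate}
What remains is three inequalities about one sequence of affine functions, which bound the error by a constant plus a scalar martingale. The auxiliary convergence theorem, the union bound over distributions, the maximal inequality and the product geometry all disappear, and the two claims share one proof. The only result we quote without proof is the Hoeffding--Azuma inequality.

\section{Related Work}
MERO was introduced, under the name minimax regret optimization, by \citet{MRO}, who study its empirical version. The closest work to ours is \citet{MERO}, to which the algorithm and the theorem considered here are due. We know of no other proof of that theorem. The same paper treats a weighted problem with unequal sample budgets by a different algorithm, which we do not revisit.

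Later studies of MERO change the method or the setting. \citet{GuXu} analyze a zeroth-order variant that averages the last half of the iterates, and report an $O(1/\sqrt{t})$ rate; they too begin by bounding the error of each auxiliary model. \citet{Yu} solve empirical MERO in two stages by variance reduction. For GDRO, where the gradients are unbiased, anytime SMD attains an $O(\sqrt{\log m}\,\log t/\sqrt{t})$ rate \citep{GDRO}.

Our tools are classical. Bounding a duality gap by the regrets of two players goes back to \citet{FS}. The mirror descent inequality and the ghost iterates are taken from \citet{NJLS}, and both also appear in the proof of \citet{MERO}. The general principle that a deterministic regret bound reduces the supremum of a vector-valued martingale to a scalar martingale is developed by \citet{RS}. Our contribution is the treatment of the bias, which lets one use of this principle cover all the randomness of the algorithm.

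\section{Stochastic Approximation of MERO}
This section recalls the setting and the algorithm of \citet{MERO}, and then states the guarantees.

\subsection{Preliminaries}
Let $\nu_w$ be a distance-generating function on $\W$ that is $1$-strongly convex with respect to a norm $\|\cdot\|_w$, whose dual norm is $\|\cdot\|_{w,*}$. Write $\bo_w$ for its minimizer and
\[
B_w(\bu,\bv)=\nu_w(\bu)-\nu_w(\bv)-\langle\nabla\nu_w(\bv),\bu-\bv\rangle
\]
for its Bregman distance. On $\Delta_m$ we use $\nu_q(\q)=\sum_i q_i\ln q_i$, which is $1$-strongly convex with respect to $\|\cdot\|_1$. Its minimizer $\bo_q$ is the uniform vector, and its Bregman distance satisfies $B_q(\q,\bo_q)\le\ln m$.

The four assumptions are those of the original theorem.
\begin{ass}\label{ass:1}
The set $\W$ and the functions $R_1,\ldots,R_m$ are convex.
\end{ass}
\begin{ass}\label{ass:2}
$B_w(\w,\bo_w)\le D^2$ for every $\w\in\W$.
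\end{ass}
\begin{ass}\label{ass:3}
$\|\nabla\ell(\w;\z)\|_{w,*}\le G$ for every $\w\in\W$, $i\in[m]$ and $\z\sim\P_i$.
\end{ass}
\begin{ass}\label{ass:4}
$\ell(\w;\z)\in[0,1]$ for every $\w\in\W$, $i\in[m]$ and $\z\sim\P_i$.
\end{ass}
We also keep its standing conventions: the minima that appear are attained, samples are independent, and $\E_{\z\sim\P_i}[\nabla\ell(\w;\z)]=\nabla R_i(\w)$. We take $m\ge2$.\footnote{If $m=1$, the simplex is a point. Setting $\q_t=\qb_t=1$ and omitting the mirror descent runs on $\Delta_m$, the statements and proofs remain valid.} The quality of a pair $(\wb,\qb)$ for (\ref{eqn:mero}) is measured by
\[
\epsilon_\phi(\wb,\qb)=\max_{\q\in\Delta_m}\phi(\wb,\q)-\min_{\w\in\W}\phi(\w,\qb).
\]

Throughout, we write
\[
a_t=\frac1{\sqrt t},\qquad A_t=\sum_{j=1}^ta_j,\qquad L_t=1+\ln t,\qquad M=\sqrt{2D^2G^2+2\ln m},
\]
and use the elementary facts
\begin{equation}\label{eqn:facts}
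A_t\ge2(\sqrt{t+1}-1),\qquad \frac{a_t}{A_t}\le\frac1t,\qquad \sum_{j=1}^ta_j^2=\sum_{j=1}^t\frac1j\le L_t,\qquad DG+\sqrt{\ln m}\le M.
\end{equation}

\subsection{The Anytime Approach and Its Guarantee}
Algorithm~\ref{alg:1} is Algorithm~1 of \citet{MERO}, run with their step sizes
\begin{equation}\label{eqn:steps}
\eta_t^{(i)}=\frac DG\,a_t,\qquad \eta_t^w=\frac{2D^2}{M}\,a_t,\qquad \eta_t^q=\frac{2\ln m}{M}\,a_t.
\end{equation}
All three are proportional to $a_t$, so averaging with the step sizes as weights is the same as averaging with $a_1,a_2,\ldots$. Given a sample $\z_t^{(i)}$ from each $\P_i$, the gradient estimates are
\begin{equation}\label{eqn:grads}
\g_t^w=\sum_{i=1}^mq_{t,i}\nabla\ell(\w_t;\z_t^{(i)}),\qquad
\g_t^q=\Big[\ell(\w_t;\z_t^{(i)})-\ell(\wb_t^{(i)};\z_t^{(i)})\Big]_{i\in[m]}.
\end{equation}
The second is biased, because the auxiliary model $\wb_t^{(i)}$ need not minimize $R_i$.

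\begin{algorithm}[t]
\caption{The anytime approach for MERO \citep{MERO}}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $\w_1=\w_1^{(1)}=\cdots=\w_1^{(m)}=\bo_w$ and $\q_1=\bo_q$
\FOR{$t=1,2,\ldots$}
\FOR{$i\in[m]$}
\STATE Sample $\z_t^{(i)}\sim\P_i$, and set $\wb_t^{(i)}=A_t^{-1}\sum_{j=1}^ta_j\w_j^{(i)}$
\STATE $\w_{t+1}^{(i)}=\argmin_{\w\in\W}\{\eta_t^{(i)}\langle\nabla\ell(\w_t^{(i)};\z_t^{(i)}),\w\rangle+B_w(\w,\w_t^{(i)})\}$
\ENDFOR
\STATE $\w_{t+1}=\argmin_{\w\in\W}\{\eta_t^w\langle\g_t^w,\w\rangle+B_w(\w,\w_t)\}$, with $\g_t^w$ from (\ref{eqn:grads})
\STATE $\q_{t+1}=\argmin_{\q\in\Delta_m}\{\eta_t^q\langle-\g_t^q,\q\rangle+B_q(\q,\q_t)\}$, with $\g_t^q$ from (\ref{eqn:grads})
\STATE Report $\wb_t=A_t^{-1}\sum_{j=1}^ta_j\w_j$ and $\qb_t=A_t^{-1}\sum_{j=1}^ta_j\q_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our argument yields the following bounds.
\begin{thm}\label{thm:main}
Let $K_t=DGL_t$ and
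\[
C_t=(M+K_t)\Big(1+\frac{L_t}2\Big)+2M\sqrt{2L_t}+8K_t\sqrt{L_t\ln m}.
\]
Under Assumptions~\ref{ass:1}--\ref{ass:4}, Algorithm~\ref{alg:1} with the step sizes (\ref{eqn:steps}) satisfies
\begin{equation}\label{eqn:exp}
\E\big[\epsilon_\phi(\wb_t,\qb_t)\big]\le\frac{C_t}{A_t},\quad\forall t\in\zn.
\end{equation}
Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eqn:high}
\epsilon_\phi(\wb_t,\qb_t)\le\frac{C_t+4(M+K_t)\sqrt{L_t\ln(2t^2/\delta)}}{A_t},\quad\forall t\in\zn.
\end{equation}
\end{thm}
Loosening the constants gives the original statement exactly.
\begin{cor}[Theorem 2 of \citealp{MERO}]\label{cor:orig}
In the setting of Theorem~\ref{thm:main}, for all $t\in\zn$,
\begin{equation}\label{eqn:orig:exp}
\E\big[\epsilon_\phi(\wb_t,\qb_t)\big]\le
\frac{M(5+3\ln t)+2DGL_t\big[3+\ln t+16(1+\sqrt{\ln m})\sqrt{2L_t}\big]}{2(\sqrt{t+1}-1)}.
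\end{equation}
With probability at least $1-2\delta$, simultaneously for all $t\in\zn$,
\begin{equation}\label{eqn:orig:high}
\epsilon_\phi(\wb_t,\qb_t)\le
\frac{M\Big[5+3\ln t+8\sqrt{L_t\ln\frac{2t^2}\delta}\Big]+2DGL_t\Big[3+\ln t+16\sqrt{L_t\ln\frac{2mt^2}\delta}\Big]}{2(\sqrt{t+1}-1)}.
\end{equation}
\end{cor}
The proof also shows that the factor $L_t$ in $K_t$ comes solely from averaging the auxiliary iterates.
\begin{cor}\label{cor:last}
If $\wb_t^{(i)}$ is replaced by $\w_t^{(i)}$ in (\ref{eqn:grads}), then Theorem~\ref{thm:main} holds with $K_t=DG$.
\end{cor}
\begin{remark}
\textnormal{\citet{MERO} mention this variant but set it aside as harder to analyze. Since we only use cumulative excess risks, no last-iterate guarantee is required. For fixed $D$, $G$ and $\delta$, the rate becomes $O(\sqrt{\log m}\,\log t/\sqrt t)$, the same as the anytime rate for GDRO in \citet{GDRO}.}
\end{remark}

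\section{Analysis}
We use two standard lemmas. The first is the deterministic regret bound of mirror descent, whose short proof is recalled in Appendix~\ref{app:md}.
\begin{lem}\label{lem:md}
Let $(\X,B,\x_1,\rho)$ be either $(\W,B_w,\bo_w,D)$ or $(\Delta_m,B_q,\bo_q,\sqrt{\ln m})$. Let $\gamma>0$, let $\g_1,\ldots,\g_t$ be any vectors of dual norm at most $\Gamma$, and put $\x_{j+1}=\argmin_{\x\in\X}\{\gamma a_j\langle\g_j,\x\rangle+B(\x,\x_j)\}$. Then
\[
\sum_{j=1}^ta_j\langle\g_j,\x_j-\x\rangle\le\frac{\rho^2}\gamma+\frac{\gamma\Gamma^2L_t}2,\quad\forall\x\in\X.
\]
For the tuned value $\gamma=(\rho/\Gamma)\sqrt{2/L_t}$, the right-hand side equals $\rho\Gamma\sqrt{2L_t}$.
\end{lem}
Let $\E_{j-1}$ denote expectation given the samples of rounds $1,\ldots,j-1$. The second lemma is the Hoeffding--Azuma inequality \citep[Lemma~A.7]{CBL}, for martingale differences that lie in predictable intervals of length $2c_j$.
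\begin{lem}\label{lem:azuma}
Suppose that $X_j$ is determined by the first $j$ rounds and $|X_j|\le c_j$ for constants $c_j>0$. Then, for every $s>0$,
\[
\Pr\left[\sum_{j=1}^t\big(\E_{j-1}[X_j]-X_j\big)>s\right]\le\exp\left(-\frac{s^2}{2\sum_{j=1}^tc_j^2}\right).
\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $t$ and abbreviate $L=L_t$ and $K=K_t$. Fix a minimizer $\w_*^{(i)}$ of each $R_i$, and let $\br_j\in\R^m$ collect the instantaneous regrets of the auxiliary learners,
\[
r_{j,i}=\big\langle\nabla\ell(\w_j^{(i)};\z_j^{(i)}),\,\w_j^{(i)}-\w_*^{(i)}\big\rangle.
\]
The whole proof concerns the affine functions
\begin{equation}\label{eqn:h}
h_j(\w,\q)=\langle\g_j^w,\w_j-\w\rangle+\langle\g_j^q,\q-\q_j\rangle+L\langle\br_j,\q\rangle,
\qquad \bar h_j(\w,\q)=\E_{j-1}\big[h_j(\w,\q)\big].
\end{equation}
Note that $\w_j$, $\q_j$, $\w_j^{(i)}$ and $\wb_j^{(i)}$ are determined before round $j$. By strong convexity, $\W$ lies within distance $\sqrt2D$ of $\bo_w$, and $\Delta_m$ within distance $\sqrt{2\ln m}$ of $\bo_q$. Assumptions~\ref{ass:3} and~\ref{ass:4} thus give
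\begin{equation}\label{eqn:slopes}
\|\g_j^w\|_{w,*}\le G,\qquad\|\g_j^q\|_\infty\le1,\qquad\|L\br_j\|_\infty\le2\sqrt2K,
\end{equation}
and, everywhere on $\W\times\Delta_m$,
\begin{equation}\label{eqn:range}
|h_j|\le2\sqrt2\big(DG+\sqrt{\ln m}+K\big)\le2\sqrt2(M+K).
\end{equation}

\subsubsection{The Functions $\bar h_j$ Dominate the Error}
Let $b_{j,i}=R_i(\wb_j^{(i)})-R_i^*\ge0$ be the bias, so that $\nabla_\q\phi(\w_j,\q_j)=\E_{j-1}[\g_j^q]+\bb_j$, whereas $\nabla_\w\phi(\w_j,\q_j)=\E_{j-1}[\g_j^w]$. We add and subtract $\phi(\w_j,\q_j)$, use that $\phi$ is convex in $\w$ and linear in $\q$, and drop the term $-\langle\bb_j,\q_j\rangle\le0$. This gives
\begin{equation}\label{eqn:round}
\phi(\w_j,\q)-\phi(\w,\q_j)\le\big\langle\E_{j-1}[\g_j^w],\w_j-\w\big\rangle+\big\langle\E_{j-1}[\g_j^q],\q-\q_j\big\rangle+\langle\bb_j,\q\rangle.
\end{equation}
Convexity of $R_i$ gives $0\le R_i(\w_k^{(i)})-R_i^*\le\E_{k-1}[r_{k,i}]$. As these terms are nonnegative, we may apply Jensen's inequality to $\wb_j^{(i)}$ and then extend the inner sum from $k\le j$ to $k\le t$:
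\begin{equation}\label{eqn:bias}
\sum_{j=1}^ta_jb_{j,i}\le\sum_{j=1}^t\frac{a_j}{A_j}\sum_{k=1}^ja_k\big[R_i(\w_k^{(i)})-R_i^*\big]
\overset{(\ref{eqn:facts})}{\le}L\sum_{k=1}^ta_k\E_{k-1}[r_{k,i}].
\end{equation}
We sum (\ref{eqn:round}) with weights $a_j$, and use Jensen's inequality on the left and (\ref{eqn:bias}) on the right. For all $(\w,\q)\in\W\times\Delta_m$, we obtain
\begin{equation}\label{eqn:one}
A_t\big[\phi(\wb_t,\q)-\phi(\w,\qb_t)\big]\le\sum_{j=1}^ta_j\bar h_j(\w,\q).
\end{equation}

\subsubsection{The Functions $h_j$ Add Up to Regrets}
Summed with weights $a_j$, the three terms of $h_j$ are the regret of $\w_j$, the regret of $\q_j$, and $L$ times a convex combination of the auxiliary regrets. Lemma~\ref{lem:md} with the step sizes (\ref{eqn:steps}) therefore gives, for all $(\w,\q)$,
\begin{equation}\label{eqn:two}
\begin{split}
\sum_{j=1}^ta_jh_j(\w,\q)&\le\Big(\frac M2+\frac{D^2G^2L}M\Big)+\Big(\frac M2+\frac{L\ln m}M\Big)+L\cdot DG\Big(1+\frac L2\Big)\\
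&=(M+K)\Big(1+\frac L2\Big).
\end{split}
\end{equation}

\subsubsection{The Difference Is Controlled by One Martingale}
Let $\bu_j$ and $\bv_j$ be the gradients of the affine function $\bar h_j-h_j$ in $\w$ and $\q$. By (\ref{eqn:slopes}), $\|\bu_j\|_{w,*}\le2G$ and $\|\bv_j\|_\infty\le2(1+2\sqrt2K)$. Following \citet{NJLS}, we define ghost iterates $\w_j'\in\W$ and $\q_j'\in\Delta_m$ by running the tuned recursion of Lemma~\ref{lem:md} on the vectors $-\bu_j$ and $-\bv_j$, respectively. Set
\[
Z_t=\sum_{j=1}^ta_j(\bar h_j-h_j)(\w_j',\q_j').
\]
By that lemma, for all $(\w,\q)$,
\begin{equation}\label{eqn:three}
\begin{split}
\sum_{j=1}^ta_j(\bar h_j-h_j)(\w,\q)
&=Z_t+\sum_{j=1}^ta_j\langle\bu_j,\w-\w_j'\rangle+\sum_{j=1}^ta_j\langle\bv_j,\q-\q_j'\rangle\\
&\le Z_t+2\sqrt{2L}\,\big[DG+(1+2\sqrt2K)\sqrt{\ln m}\big]\\
&\le Z_t+2M\sqrt{2L}+8K\sqrt{L\ln m}.
\end{split}
\end{equation}
Inequalities (\ref{eqn:one}), (\ref{eqn:two}) and (\ref{eqn:three}) hold pathwise, for all $(\w,\q)$ at once. Adding them and maximizing over $(\w,\q)$, we arrive at
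\begin{equation}\label{eqn:master}
A_t\,\epsilon_\phi(\wb_t,\qb_t)\le C_t+Z_t.
\end{equation}

The pair $(\w_j',\q_j')$ is determined before round $j$. Hence $Z_t=\sum_{j=1}^t(\E_{j-1}[X_j]-X_j)$ with $X_j=a_jh_j(\w_j',\q_j')$. In particular $\E[Z_t]=0$, and (\ref{eqn:exp}) follows from (\ref{eqn:master}). By (\ref{eqn:range}), Lemma~\ref{lem:azuma} applies with $c_j=2\sqrt2(M+K)a_j$. Since $2\sum_jc_j^2\le16(M+K)^2L$, it gives
\[
\Pr\Big[Z_t>4(M+K)\sqrt{L\ln(2t^2/\delta)}\Big]\le\frac\delta{2t^2}.
\]
The functions $h_j$ and the ghost iterates are built separately for each $t$, which does not affect a union bound. As $\sum_{t\ge1}\delta/(2t^2)\le\delta$, we obtain (\ref{eqn:high}).\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:orig}}
From $2\sqrt{2L_t}\le1+2L_t$ and $L_t=1+\ln t$, we get
\[
C_t\le M(5+3\ln t)+DGL_t\big[3+\ln t+8\sqrt{L_t\ln m}\big].
\]
Together with $A_t\ge2(\sqrt{t+1}-1)$, this shows that (\ref{eqn:exp}) implies (\ref{eqn:orig:exp}). Both $\ln m$ and $\ln(2t^2/\delta)$ are at most $\ln(2mt^2/\delta)$, so the numerator in (\ref{eqn:high}) is at most
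\[
M\Big[5+3\ln t+4\sqrt{L_t\ln(2t^2/\delta)}\Big]+DGL_t\Big[3+\ln t+12\sqrt{L_t\ln(2mt^2/\delta)}\Big],
\]
and (\ref{eqn:orig:high}) follows.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:last}}
The bias is now $b_{j,i}=R_i(\w_j^{(i)})-R_i^*$, which lies between $0$ and $\E_{j-1}[r_{j,i}]$. So the conclusion of (\ref{eqn:bias}) holds without the factor $L$, and (\ref{eqn:one}) holds with $\br_j$ in place of $L\br_j$ in (\ref{eqn:h}). After this replacement, (\ref{eqn:slopes}), (\ref{eqn:range}), (\ref{eqn:two}) and (\ref{eqn:three}) hold with $K=DG$, and the rest of the proof is unchanged.\hfill$\square$

\section{Conclusion and Future Work}
We have reproved the anytime guarantee of \citet{MERO}, with smaller constants, from the single pathwise inequality (\ref{eqn:master}). The bias is removed by (\ref{eqn:round}) and (\ref{eqn:bias}), which use only convexity and the sign of the excess risk. The same argument shows that using the current auxiliary iterates saves a logarithmic factor in the bound.

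We leave open whether a similar argument shortens the analysis of weighted MERO. The rates there depend on the variance of mini-batch gradients, which the bounded-increment estimate (\ref{eqn:range}) does not capture.

\appendix
\section{Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:md}}\label{app:md}
This is the usual argument \citep[Lemma~2.1]{NJLS}. Let $\nu$ and $\|\cdot\|$ be the distance-generating function and the norm of $\X$. The optimality condition for $\x_{j+1}$ gives
\[
\begin{split}
\gamma a_j\langle\g_j,\x_{j+1}-\x\rangle
&\le\langle\nabla\nu(\x_{j+1})-\nabla\nu(\x_j),\x-\x_{j+1}\rangle\\
&=B(\x,\x_j)-B(\x,\x_{j+1})-B(\x_{j+1},\x_j).
\end{split}
\]
Young's inequality and strong convexity give
\[
\gamma a_j\langle\g_j,\x_j-\x_{j+1}\rangle
\le\frac{\gamma^2a_j^2\Gamma^2}2+\frac{\|\x_j-\x_{j+1}\|^2}2
\le\frac{\gamma^2a_j^2\Gamma^2}2+B(\x_{j+1},\x_j).
\]
We add the two inequalities, sum over $j\le t$, and divide by $\gamma$. The claim follows from $B(\x,\x_1)\le\rho^2$, $B(\x,\x_{t+1})\ge0$ and $\sum_{j\le t}a_j^2\le L_t$.\hfill$\square$

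\end{document}
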